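# A short convergence proof for an accelerated Krasnoselski–Mann type algorithm under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi, Haruna and Harbau stated a strong convergence theorem for an inertial algorithm for hierarchical fixed point and split monotone variational inclusion problems. We show that it is false as printed, and that no restriction on its weight sequences alone can repair it. We then give a short proof of strong convergence under two further hypotheses: the two nonexpansive mappings have a common fixed point, and the steepest descent weight is negligible against the relaxation weights. The original argument uses the first hypothesis, and a stronger form of the second, without stating them. Our proof also works without a common fixed point if the upper-level mapping is a contraction whose weight tends to zero.

*Key words and phrases:* hierarchical fixed point problem, split monotone variational inclusion, demimetric mapping, strong convergence, counterexample.

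*2020 Mathematics Subject Classification:* 47H09, 47J25.

## Introduction

Throughout, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets in real Hilbert spaces, and $\operatorname{Fix}$ denotes the set of fixed points. For nonexpansive $S,T:C\to C$, the hierarchical fixed point problem (HFPP) of A. Moudafi and P.-E. Maingé [9] reads

$$\text{find } p\in\operatorname{Fix}T \text{ such that } \langle Sp-p,\,q-p\rangle\le0\quad\forall\,q\in\operatorname{Fix}T. \tag{1}$$

Its solution set is $\Theta=\operatorname{Fix}(P_{\operatorname{Fix}T}S)$. To avoid the projection, A. Moudafi [7] proposed the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(\sigma_nSx_n+(1-\sigma_n)Tx_n\big).$$

The split monotone variational inclusion problem [8] involves maximal monotone operators $E,G$, single-valued operators $f,g$ and a bounded linear operator $A$. It reads

$$\text{find } p\in C \text{ with } Ap\in Q,\quad 0\in f(p)+E(p),\quad 0\in g(Ap)+G(Ap). \tag{2}$$

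We write $\Omega$ for its solution set. K.R. Kazmi et al. [4] and D.-J. Wen [14] combined Moudafi's iteration with steps for split problems. G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [12] added inertia, an adaptive step size, a demimetric mapping $W$ and a steepest descent step, which gives Algorithm 1 below. Their Theorem 1 asserts that, under Assumption 1 below, the iterates converge strongly to a point of $\Gamma=\Theta\cap\Omega\cap\operatorname{Fix}W$ which is the unique solution of (1).

**That assertion is false, so it cannot be proved at its printed strength.** This paper establishes the following instead.

(a) Under Assumption 1, strong convergence to a point of $\Gamma$ holds if $\operatorname{Fix}S\cap\operatorname{Fix}T\ne\varnothing$ and $\gamma_n=o\big((1-\beta_n)\alpha_n\sigma_n(1-\sigma_n)\big)$ (Theorem 1). These conditions follow from what the argument of [12] tacitly uses (Remark 2).

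(b) The common fixed point is not needed if $S$ is a contraction and $\sigma_n\to0$, the other conditions being kept. The limit is then the unique solution of (1) (Theorem 2).

(c) Neither condition in (a) can be deleted (Examples 1 and 2). No choice of the weight sequences makes the printed assertion true for all admissible mappings (Proposition 1).

The proof in [12] uses graph convergence, the subsequence lemma of S. Saejung and P. Yotkaew [10], and a long chain of separate limit computations. We use one descent inequality that contains all the residuals, followed by a four-line limit argument. Only textbook facts are quoted.

The closest general result is the theorem of K. Aoyama and F. Kohsaka [2] on Moudafi's viscosity method [6] for sequences of quasi-nonexpansive mappings. K. Aoyama [1] derived from a theorem of this kind a short proof for Halpern's method with two mappings that have a common fixed point and weights bounded away from $0$ and $1$. Direct proofs in this area usually split into two cases according to the monotonicity of $\|x_n-p\|$, following P.-E. Maingé [5]; see E. Sulaver [11] for a recent instance.

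We avoid that split by keeping the residual, divided by the step size, inside the recursion of H.-K. Xu [15]. This device is not ours. We recall it from work on split problems, in particular that of F. Wang and H.-K. Xu [13]. Conditions comparing a viscosity weight with a vanishing parameter also appear in [16]. Our contribution is the correction, the counterexamples, and the reduction of the whole algorithm to the single inequality (10).

## 1 Preliminaries

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $f:X\to H$ is *$\nu$-inverse strongly monotone*, with $\nu>0$, if $\langle fx-fy,x-y\rangle\ge\nu\|fx-fy\|^2$ on $X$. A mapping $Z:X\to H$ with a fixed point is *$h$-demimetric*, with $h<1$, if

$$2\langle x-Zx,\,x-p\rangle\ge(1-h)\|x-Zx\|^2\quad\forall\,x\in X,\ p\in\operatorname{Fix}Z. \tag{3}$$

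Expanding $\|Zx-p\|^2\le\|x-p\|^2$ shows that a nonexpansive mapping with a fixed point is $0$-demimetric. Expanding the square also shows that (3) implies

$$\|x-t(x-Zx)-p\|^2\le\|x-p\|^2-t(1-h-t)\|x-Zx\|^2\quad(t\ge0). \tag{4}$$

A point $p\in X$ that satisfies the inequality in (3) for all $x$ is a fixed point, as one sees by taking $x=p$. So $\operatorname{Fix}Z$ is an intersection of $X$ with closed half-spaces, and is closed and convex.

We use the following standard facts [3].

- **(F1)** The projection $P_X$ is nonexpansive, and $p=P_Xx$ if and only if $p\in X$ and $\langle x-p,q-p\rangle\le0$ for all $q\in X$.
- **(F2)** If $Z:X\to H$ is nonexpansive, then $I-Z$ is *demiclosed at zero*: $x_n\in X$, $x_n\rightharpoonup q$ and $x_n-Zx_n\to0$ imply $q\in\operatorname{Fix}Z$.
- **(F3)** If $E$ is maximal monotone and $\mu>0$, then $(I+\mu E)^{-1}$ is a nonexpansive mapping defined on all of $H$. If $f$ is $\nu$-inverse strongly monotone and $0<\mu<2\nu$, then $I-\mu f$ is nonexpansive.

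The first lemma is a well-known property of forward-backward mappings.

**Lemma 1.** *With $E,f,\mu$ as in (F3), the mapping $Z=(I+\mu E)^{-1}(I-\mu f)$ is nonexpansive, and its fixed points are the zeros of $f+E$. If it has one, then (3) holds with $1-h=2-\mu/(2\nu)$.*

*Proof.* The first two claims follow from (F3) and the definition of $Z$. Let $p=Zp$, $r=x-Zx$ and $e=fx-fp$. Since $r/\mu-fx\in E(Zx)$ and $-fp\in E(p)$, monotonicity gives $\langle r-\mu e,\,x-p-r\rangle\ge0$. Hence

$$\langle r,x-p\rangle-\|r\|^2\ge\mu\big(\nu\|e\|^2-\|e\|\|r\|\big)\ge-\frac{\mu}{4\nu}\|r\|^2.\qquad\square$$

**Lemma 2.** *Let $\{x_n\}\subset H$ be bounded, $p,d\in H$, $t_n\ge0$, $0<\omega_n\to0$ and $\sum\omega_n=\infty$. Suppose that $D_n=\|x_n-p\|^2$ satisfies*

$$D_{n+1}\le(1-\omega_n)D_n+\omega_n\big(\langle d,x_n-p\rangle-t_n\big)+o(\omega_n). \tag{5}$$

*Suppose also that $\langle d,q-p\rangle\le0$ whenever $x_n\rightharpoonup q$ along a subsequence on which $t_n$ is bounded. Then $x_n\to p$.*

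*Proof.* Fix $\delta>0$. If $\langle d,x_n-p\rangle-t_n\ge\delta$ for infinitely many $n$, then $t_n$ is bounded on these indices, and a weak cluster point $q$ along them has $\langle d,q-p\rangle\ge\delta$. This is excluded. So $D_{n+1}-2\delta\le(1-\omega_n)(D_n-2\delta)$ for all large $n$. Since $\sum\omega_n=\infty$, we get $\limsup D_n\le2\delta$. $\square$

## 2 Main results

The hypotheses and the algorithm of [12] are as follows.

**Assumption 1.**

- **(C1)** $E$ and $G$ are maximal monotone on $H_1$ and $H_2$. The mappings $f:C\to H_1$ and $g:Q\to H_2$ are $\nu_1$- and $\nu_2$-inverse strongly monotone, and $0<\mu<\min\{2\nu_1,2\nu_2,1\}$. We put $U=(I+\mu E)^{-1}(I-\mu f)$ and $V=(I+\mu G)^{-1}(I-\mu g)$. The mappings $S,T:C\to C$ are nonexpansive, and $A:H_1\to H_2$ is bounded, linear and nonzero.
- **(C2)** $F:H_1\to H_1$ is $L$-Lipschitz and $\beta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2$ with $\beta>0$. Also $0<\eta<2\beta/L^2$ and $\tau=1-\sqrt{1-\eta(2\beta-\eta L^2)}$.
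- **(C3)** $W:H_1\to H_1$ is $h$-demimetric, $I-W$ is demiclosed at zero, and $K=(1-\kappa)I+\kappa W$ with $0<\kappa<1-h$.
- **(C4)** $\alpha_n,\sigma_n,\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $0<c_n=o(\gamma_n)$, $0<\gamma<\beta_n<1-\gamma_n$, and $\zeta_n\in[a,b]\subset(0,1)$.
- **(C5)** $\Gamma=\Theta\cap\Omega\cap\operatorname{Fix}W\ne\varnothing$.

**Algorithm 1.**

**Initialization.** Fix $x_0,x_1\in H_1$ and $\theta,\epsilon>0$. For $n\ge1$ perform the following steps.

**Step 1.** Take $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put

$$\begin{cases}v_n=(1-\alpha_n)w_n+\alpha_n\big(\sigma_nSw_n+(1-\sigma_n)Tw_n\big),\\ r_n=(I-V)Av_n,\qquad y_n=v_n-\lambda_nA^*r_n,\qquad u_n=Uy_n,\end{cases}$$

where $\epsilon\le\lambda_n\le\|r_n\|^2/\|A^*r_n\|^2-\epsilon$ if $r_n\ne0$, and $\lambda_n\ge0$ otherwise.

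**Step 3.** Put

$$z_n=(1-\zeta_n)Ku_n+\zeta_nu_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)z_n-\gamma_n\eta Fz_n.$$

**Remark 1.** As in [12], speaking of a generated sequence presupposes that the steps can be carried out. Thus $w_n,y_n\in C$ and $Av_n\in Q$, which is automatic when $C=H_1$ and $Q=H_2$. For $p\in\Gamma$, (3) gives $2\langle A^*r_n,v_n-p\rangle\ge\|r_n\|^2$. So $r_n\ne0$ implies $A^*r_n\ne0$, and a step size exists whenever $2\epsilon\|A\|^2\le1$.

We add two conditions.

**Assumption 2.**

- **(C6)** $\operatorname{Fix}S\cap\operatorname{Fix}T\ne\varnothing$.
- **(C7)** $\gamma_n=o\big((1-\beta_n)\alpha_n\sigma_n(1-\sigma_n)\big)$.

**Remark 2.** Formulas (16) and (28) of [12] use $\|Sx-p\|\le\|x-p\|$ for $p\in\Gamma$, which amounts to $Sp=p$ and so to (C6). The derivations of (46) and (63) there need $\alpha_n(1-\alpha_n)(1-\beta_n-\gamma_n\tau)$ and $\sigma_n(1-\sigma_n)$ to stay away from zero. That implies (C7), which is weaker: it lets $\alpha_n$ and $\sigma_n$ approach either endpoint, and $\beta_n$ approach $1$.

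From now on,

$$\Phi=I-\eta F,\qquad\delta_n=1-\beta_n-\gamma_n>0,\qquad D_n=\|x_n-p\|^2.$$

Expanding the square and using (C2) shows that $\Phi$ is a $(1-\tau)$-contraction. The last update is the convex combination

$$x_{n+1}=\beta_nx_n+\delta_nz_n+\gamma_n\Phi z_n. \tag{6}$$

By Lemma 1, $\Omega=\operatorname{Fix}U\cap A^{-1}(\operatorname{Fix}V)$. We collect the residuals of the passage from $v_n$ to $z_n$ in

$$R_n=\|r_n\|^2+\|v_n-y_n\|^2+\|y_n-u_n\|^2+\|u_n-Wu_n\|^2.$$

Since $z_n=u_n-(1-\zeta_n)\kappa(u_n-Wu_n)$, the Cauchy–Schwarz inequality gives

$$\|v_n-z_n\|^2\le(2+\kappa^2)R_n. \tag{7}$$

**Lemma 3.** *Under Assumption 1 there is $c'>0$ such that, for all $p\in\Gamma$ and all $n$,*

$$\|z_n-p\|^2\le\|v_n-p\|^2-c'R_n. \tag{8}$$

*Proof.* By Lemma 1, $U$ and $V$ satisfy (3) with $1-h=1+\nu_0$, where $\nu_0=1-\mu/(2\min\{\nu_1,\nu_2\})>0$. The step size rule makes $\lambda_n\|r_n\|^2$ at least as large as both $\|v_n-y_n\|^2$ and $\epsilon\|r_n\|^2$. Therefore

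$$\begin{aligned}\|y_n-p\|^2&=\|v_n-p\|^2-2\lambda_n\langle r_n,Av_n-Ap\rangle+\|v_n-y_n\|^2\\&\le\|v_n-p\|^2-\nu_0\lambda_n\|r_n\|^2\\&\le\|v_n-p\|^2-\tfrac{\nu_0}{2}\big(\epsilon\|r_n\|^2+\|v_n-y_n\|^2\big).\end{aligned}$$

Applying (4) to $U$ with $t=1$, and to $W$ with $t=(1-\zeta_n)\kappa$, gives

$$\begin{aligned}\|u_n-p\|^2&\le\|y_n-p\|^2-\nu_0\|y_n-u_n\|^2,\\ \|z_n-p\|^2&\le\|u_n-p\|^2-(1-b)\kappa(1-h-\kappa)\|u_n-Wu_n\|^2.\end{aligned}$$

Adding the three estimates proves (8). $\square$

**Lemma 4.** *Let Assumption 1 and (C7) hold. Let $p\in\Gamma$ and $M_0\ge0$ satisfy*

$$\|Sx-p\|\le\max\{\|x-p\|,M_0\}\quad\forall\,x\in C. \tag{9}$$

*Then $\{x_n\}$ is bounded, and there is $c\in(0,1)$ such that*

$$D_{n+1}\le D_n-(1-\beta_n)B_n-2\eta\gamma_n\langle Fx_n,x_n-p\rangle+o(\gamma_n), \tag{10}$$

*where $B_n=2\langle w_n-v_n,w_n-p\rangle-(1-c)\|w_n-v_n\|^2+cR_n$.*

*Proof.* Put $\ell_n=\max\{\|x_n-p\|,M_0\}$. By (8), (9), $Tp=p$ and $\|w_n-x_n\|\le c_n$, we have $\|z_n-p\|\le\|v_n-p\|\le\ell_n+c_n$. So (6) gives

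$$\|x_{n+1}-p\|\le(1-\tau\gamma_n)\ell_n+\gamma_n\eta\|Fp\|+c_n\le\max\Big\{\ell_n,\ \frac{\eta\|Fp\|+\sup_j c_j/\gamma_j}{\tau}\Big\}.$$

Hence $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded.

Write $x_{n+1}=\bar x_n-\gamma_n\eta Fz_n$, where $\bar x_n=\beta_nx_n+(1-\beta_n)z_n$. Expanding the square,

$$D_{n+1}=D_n-(1-\beta_n)\big[D_n-\|z_n-p\|^2+\beta_n\|x_n-z_n\|^2\big]-2\eta\gamma_n\langle Fz_n,\bar x_n-p\rangle+O(\gamma_n^2).$$

As $F$ is Lipschitz, there is a constant $M$ such that replacing $\langle Fz_n,\bar x_n-p\rangle$ by $\langle Fx_n,x_n-p\rangle$ costs at most

$$M\gamma_n\|x_n-z_n\|\le\frac{\gamma}{2}(1-\beta_n)\|x_n-z_n\|^2+\frac{M^2\gamma_n^2}{2\gamma(1-\beta_n)}.$$

The last term is $o(\gamma_n)$ by (C7). Replacing $x_n$ by $w_n$ inside the bracket costs $O(c_n)=o(\gamma_n)$. Since $\beta_n>\gamma$, we obtain (10) with $B_n$ replaced by

$$\|w_n-p\|^2-\|z_n-p\|^2+\tfrac{\gamma}{2}\|w_n-z_n\|^2.$$

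By (8), this quantity is at least

$$2\langle w_n-v_n,w_n-p\rangle-\|w_n-v_n\|^2+c'R_n+\tfrac{\gamma}{2}\|w_n-z_n\|^2.$$

Finally, (7) gives $\|w_n-v_n\|^2+R_n\le2\|w_n-z_n\|^2+(5+2\kappa^2)R_n$. So we may take $c=\min\{\gamma/4,\ c'/(5+2\kappa^2)\}$. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, every sequence generated by Algorithm 1 converges strongly to the unique point $p\in\Gamma$ satisfying*

$$\langle Fp,q-p\rangle\ge0\quad\forall\,q\in\Gamma. \tag{11}$$

*In particular, $p$ solves (1) and (2), and $Wp=p$.*

*Proof.* If $x\in\Theta$ and $q\in\operatorname{Fix}S\cap\operatorname{Fix}T$, then (3) and (1) give $\|x-Sx\|^2\le2\langle x-Sx,x-q\rangle\le0$. Thus $\Theta=\operatorname{Fix}S\cap\operatorname{Fix}T$, and $\Gamma$ is closed and convex. By (F1), (11) says that $p$ is a fixed point of the contraction $P_\Gamma\Phi$. So $p$ exists and is unique, and Lemma 4 applies with $M_0=0$.

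Put

$$\rho_n=\alpha_n\sigma_n\|w_n-Sw_n\|^2+\alpha_n(1-\sigma_n)\|w_n-Tw_n\|^2.$$

We have

$$w_n-v_n=\alpha_n\sigma_n(w_n-Sw_n)+\alpha_n(1-\sigma_n)(w_n-Tw_n). \tag{12}$$

By (3) and convexity of the squared norm, $2\langle w_n-v_n,w_n-p\rangle\ge\rho_n\ge\|w_n-v_n\|^2$. Hence $B_n\ge c(\rho_n+R_n)$. Moreover, $\langle Fx_n,x_n-p\rangle\ge\beta D_n+\langle Fp,x_n-p\rangle$. So (10) yields (5) with

$$\omega_n=2\eta\beta\gamma_n,\qquad d=-Fp/\beta,\qquad t_n=c(1-\beta_n)(\rho_n+R_n)/\omega_n.$$

Let $x_n\rightharpoonup q$ along a subsequence on which $t_n$ is bounded. Along it, (C7) gives

$$\rho_n+R_n=O\big(\gamma_n/(1-\beta_n)\big)=o\big(\alpha_n\sigma_n(1-\sigma_n)\big).$$

Therefore $w_n-Sw_n$, $w_n-Tw_n$, $w_n-v_n$ and $R_n$ all tend to zero. Thus $w_n,v_n,y_n,u_n\rightharpoonup q$ and $Av_n\rightharpoonup Aq$. By (F2) and (C3), $q$ is fixed by $S,T,U,W$ and $Aq$ is fixed by $V$. So $q\in\Gamma$, and $\langle d,q-p\rangle\le0$ by (11). Lemma 2 gives $x_n\to p$. $\square$

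Under (C6), problem (1) is a common fixed point problem and may have many solutions. The same two lemmas also handle a case in which $S$ and $T$ need not have a common fixed point. It includes the choice $S=I-\eta F$, which is invoked near the end of the proof in [12].

**Theorem 2.** *Let Assumption 1 and (C7) hold. Suppose that $S$ is a $k$-contraction with $k<1$, and that $\sigma_n\to0$. Then (1) has a unique solution $p$, we have $\Gamma=\{p\}$, and every sequence generated by Algorithm 1 converges strongly to $p$.*

*Proof.* Since $P_{\operatorname{Fix}T}S$ is a contraction, (C5) gives $\Theta=\Gamma=\{p\}$. Put $d=(Sp-p)/(1-k)$. Then $\|Sx-p\|\le k\|x-p\|+(1-k)\|d\|$, so Lemma 4 applies with $M_0=\|d\|$.

Let $s_n=\alpha_n\sigma_n$ and $e_n=\alpha_n(1-\sigma_n)\|w_n-Tw_n\|^2$. By (12), the contraction property of $S$, and (3) for $T$,

$$2\langle w_n-v_n,w_n-p\rangle\ge2(1-k)s_n\big(\|w_n-p\|^2-\langle d,w_n-p\rangle\big)+e_n.$$

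Also $\|w_n-v_n\|\le\sqrt{e_n}+O(s_n)$, so $\|w_n-v_n\|^2\le(1+c)e_n+O(s_n^2)$. Since $s_n\to0$ and $w_n-x_n\to0$,

$$B_n\ge2(1-k)s_n\big(D_n-\langle d,x_n-p\rangle\big)+c^2e_n+o(s_n).$$

Put $\omega_n=2(1-k)(1-\beta_n)s_n$. Then $\omega_n\to0$, and (C7) gives $\gamma_n=o(\omega_n)$, so $\sum\omega_n=\infty$. Hence (10) yields (5) with $t_n=c^2(1-\beta_n)e_n/\omega_n$.

Along a subsequence on which $t_n$ is bounded, $\|w_n-Tw_n\|^2=O(\sigma_n)\to0$. Any weak limit $q$ of such a subsequence lies in $\operatorname{Fix}T$ by (F2), so $\langle d,q-p\rangle\le0$ by (1). Lemma 2 gives $x_n\to p$. $\square$

## 3 Application

The two applications in [12] hold under the corrected hypotheses. In both, assume the hypotheses of Theorem 1 or of Theorem 2 for the data indicated.

### 3.1 Split variational inequality problem

Let $E$ and $G$ be the normal cone operators of $C$ and $Q$. Then $U=P_C(I-\mu f)$ and $V=P_Q(I-\mu g)$. The iterates converge strongly to a point $p\in\Theta\cap\operatorname{Fix}W$ with $Ap\in Q$ and

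$$\langle f(p),x-p\rangle\ge0\quad\forall\,x\in C,\qquad\langle g(Ap),y-Ap\rangle\ge0\quad\forall\,y\in Q.$$

### 3.2 Split convex minimization problem

Let $C=H_1$ and $Q=H_2$. For $i=1,2$, let $g_i$ be convex on $H_i$ with $L_i$-Lipschitz gradient, and let $h_i$ be proper, convex and lower semicontinuous. Then $\nabla g_i$ is $(1/L_i)$-inverse strongly monotone and $\partial h_i$ is maximal monotone [3].

Take $f=\nabla g_1$, $g=\nabla g_2$, $E=\partial h_1$ and $G=\partial h_2$. The iterates converge strongly to a point $p\in\Theta\cap\operatorname{Fix}W$ such that $p$ minimizes $g_1+h_1$ and $Ap$ minimizes $g_2+h_2$.

## 4 Illustrative examples

In this section $H_1=H_2=C=Q=H$, $A=W=I$, $E=G=f=g=0$, $\theta_n=0$, and $Fx=(x-x^\circ)/\eta$ for some $x^\circ\in H$. Then (C1)–(C3) hold for all nonexpansive $S,T$, with $\beta=L=1/\eta$. Moreover $\Gamma=\Theta$, and the algorithm becomes

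$$x_{n+1}=\beta_nx_n+\delta_n\big[(1-\alpha_n)x_n+\alpha_n\sigma_nSx_n+\alpha_n(1-\sigma_n)Tx_n\big]+\gamma_nx^\circ. \tag{13}$$

The choice $S=T=I$ gives $\Theta=H$, so the uniqueness claim of [12] already fails. The next example shows that the convergence claim fails too.

**Example 1.** Let $H=\mathbb R$, $T\equiv0$, $S\equiv1$, $x^\circ=1$, $\alpha_n=\beta_n=\sigma_n=1/2$ and $\gamma_n=1/(n+2)$. Assumption 1 and (C7) hold, $S=I-\eta F$, and $\Gamma=\{0\}$. But (13) reads

$$x_{n+1}-\tfrac12=\big(\tfrac34-\tfrac{\gamma_n}2\big)\big(x_n-\tfrac12\big)+\tfrac{\gamma_n}2,$$

so $x_n\to1/2\notin\Gamma$. This refutes [12, Theorem 1]. It also shows that (C6) cannot be deleted from Theorem 1, nor $\sigma_n\to0$ from Theorem 2.

**Example 2** (compare [11, Proposition 4.7]). Let $H=\mathbb R$, $S\equiv0$, $T=I$ and $x^\circ=1$. Then (C6) holds and $\Gamma=\{0\}$. With $m_n=\delta_n\alpha_n\sigma_n$, (13) reads

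$$x_{n+1}=x_n+\gamma_n(1-x_n)-m_nx_n. \tag{14}$$

Suppose that $m_n=O(\gamma_n)$. If $x_n\to0$, then $x_{n+1}-x_n\ge\gamma_n/2$ for large $n$, which contradicts $\sum\gamma_n=\infty$. The choice $\alpha_n=\beta_n=1/2$, $\sigma_n=\gamma_n=1/(n+2)$ therefore shows that "$o$" in (C7) cannot be replaced by "$O$" in either theorem.

Finally, some extra hypothesis on the mappings is unavoidable.

**Proposition 1.** *For every choice of sequences satisfying (C4), there are data satisfying Assumption 1 with $\Gamma=\{0\}$, and a sequence generated by Algorithm 1 with $\theta_n=0$, which does not converge strongly to $0$.*

*Proof.* Let $m_n=\delta_n\alpha_n\sigma_n$, and define $\xi_1=0$ and $\xi_{n+1}=(1-\gamma_n)\xi_n+m_n$.

*Case 1: $\xi_n\le M$ for all $n$, where $M>0$.* Use the mappings of Example 2, and suppose that $x_n\to0$. By (14), $\psi_n=1-x_n-\xi_n/(2M)$ satisfies

$$\psi_{n+1}=(1-\gamma_n)\psi_n+m_n\Big(x_n-\frac1{2M}\Big)\le(1-\gamma_n)\psi_n$$

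for large $n$. So $\limsup\psi_n\le0$, which contradicts $\psi_n\ge1/2-x_n$.

*Case 2: $\{\xi_n\}$ is unbounded.* Choose $n_1<n_2<\cdots$ with $\xi_{n_j}>2^j$. Take $H=\ell^2$, $x^\circ=x_1=0$, and define coordinatewise

$$(Sx)^{(j)}=x^{(j)}+2^{-j},\qquad(Tx)^{(j)}=(1-b_j)x^{(j)},$$

with $b_j\in(0,1)$ to be chosen. Both mappings are nonexpansive, and $\Gamma=\operatorname{Fix}T=\{0\}$. By (13),

$$x^{(j)}_{n+1}=\big(1-\gamma_n-\delta_n\alpha_n(1-\sigma_n)b_j\big)x^{(j)}_n+2^{-j}m_n.$$

Thus $x^{(j)}_{n_j}$ is a polynomial in $b_j$ alone, and its value at $b_j=0$ is $2^{-j}\xi_{n_j}>1$. Choose each $b_j>0$ so small that $x^{(j)}_{n_j}>1$. Then $\|x_{n_j}\|>1$ for all $j$. $\square$

## Conclusion

Theorem 1 of [12] is false as stated, and tuning its weight sequences cannot make it true. With a common fixed point of $S$ and $T$ and the weight condition (C7), strong convergence follows from one descent inequality and one elementary limit argument. The same inequality covers a contractive $S$ under (C7) and $\sigma_n\to0$, and the limit is then the unique solution of the hierarchical problem. We make no convergence claim for a non-contractive $S$ that shares no fixed point with $T$.

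## References

[1] Aoyama K. *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*. arXiv:1709.08901.

[2] Aoyama K., Kohsaka F. *Viscosity approximation process for a sequence of quasinonexpansive mappings*. Fixed Point Theory Appl. 2014, **2014**, 17.

[3] Bauschke H.H., Combettes P.L. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, Cham, 2017.

[4] Kazmi K.R., Ali R., Furkan M. *Krasnoselski-Mann type iterative method for hierarchical fixed point problem and split mixed equilibrium problem*. Numer. Algorithms 2018, **77**, 289–308.

[5] Maingé P.-E. *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*. Set-Valued Anal. 2008, **16**, 899–912.

[6] Moudafi A. *Viscosity approximation methods for fixed-points problems*. J. Math. Anal. Appl. 2000, **241**, 46–55.

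[7] Moudafi A. *Krasnoselski-Mann iteration for hierarchical fixed-point problems*. Inverse Probl. 2007, **23** (4), 1635–1640.

[8] Moudafi A. *Split monotone variational inclusions*. J. Optim. Theory Appl. 2011, **150**, 275–283.

[9] Moudafi A., Maingé P.-E. *Towards viscosity approximations of hierarchical fixed-point problems*. Fixed Point Theory Appl. 2006, Art. ID 95453.

[10] Saejung S., Yotkaew P. *Approximation of zeros of inverse strongly monotone operators in Banach spaces*. Nonlinear Anal. 2012, **75** (2), 742–750.

[11] Sulaver E. *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*. arXiv:2612.42517.

[12] Ugwunnadi G.C., Haruna L.Y., Harbau M.H. *Accelerated Krasnoselski-Mann type algorithm for hierarchical fixed point and split monotone variational inclusion problems in Hilbert spaces*. Carpathian Math. Publ. 2023, **15** (1), 158–179.

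[13] Wang F., Xu H.-K. *Weak and strong convergence of two algorithms for the split fixed point problem*. Numer. Math. Theory Methods Appl. 2018, **11** (4), 770–781.

[14] Wen D.-J. *Modified Krasnoselski-Mann type iterative algorithm with strong convergence for hierarchical fixed point problem and split monotone variational inclusions*. J. Comput. Appl. Math. 2021, **393**, 113501.

[15] Xu H.-K. *Iterative algorithms for nonlinear operators*. J. London Math. Soc. (2) 2002, **66**, 240–256.

[16] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*. Preprint, arXiv:2612.09454.
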